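# Equilibrium Cycles with Three or More Players: A Lower Bound on Their Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equilibrium cycle is a closed product set of action profiles that is meant to describe oscillating game dynamics. We show that the product structure bounds its size from below once there are $N\ge3$ players, each choosing from a compact interval. For generic smooth payoffs, every equilibrium cycle that avoids the boundary of the action space has non-empty interior. This fails with two players. For arbitrary payoffs, an equilibrium cycle near which best responses are unique and $C^1$, with non-zero partial derivatives, is finite or a finite union of boxes. If best responses are $C^2$ everywhere, with first partials at least $\epsilon$ and first and second partials at most $1/\epsilon$ in absolute value, then for small $\epsilon$ every equilibrium cycle contains a cube of side $\exp(-O(\log^2(1/\epsilon)/\log N))$. An example shows that this is optimal up to the constant in the exponent. In the same family of examples, best response dynamics with bounded delays, started in the cycle, accumulate on a set of arbitrarily small dimension.

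## 1. Introduction

When players repeatedly adjust to one another, play may oscillate instead of settling at a Nash equilibrium. Walunj, Singhal, Kavitha and Nair (2024) propose the *equilibrium cycle* (EC) as the outcome of such an interaction. An EC is a closed Cartesian product of action sets that no player wishes to leave, within which some player always wishes to move, and which is minimal with these properties. Minimality is intended to remove profiles that are irrelevant to the dynamics. The authors observe that an EC of a finite game can be larger than the sink of the best response graph that it contains. They also argue that closedness and the product form appear indispensable in discontinuous games.

In this paper, we ask how small a set with these two features can be. The following continuous version of the matching pennies game of Jordan (1993) shows what is at stake.

**Example 1 (Matching pennies with spillovers).** There are $N\ge3$ players, each with action set $[-2,2]$. Write $n=N-1$ and let $0<\epsilon\le 1/(4N)$. Fix a smooth, odd, non-decreasing function $h$ with $h(x)=1$ for $x\ge1/2$. Let $\sigma_1=-1$, let $\sigma_i=1$ for $i\ge2$, and read $a_0$ as $a_N$. Payoffs are
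$$U_i(\mathbf a)=-\big(a_i-f_i(\mathbf a_{-i})\big)^2,\qquad f_i(\mathbf a_{-i})=\sigma_i\Big(h(a_{i-1})+\epsilon\sum_{j\ne i}a_j\Big).$$

Suppose that all players start near $\pm1$ and best respond simultaneously. The signs of their actions rotate forever, while differences in magnitude are damped, so play approaches a periodic orbit.

An EC containing this orbit must also contain the profiles that combine actions from different dates. It must then contain the best responses to those profiles, and so on. The resulting actions have the form $\sum_k d_k\epsilon^k$, where $d_k$ is a sum of $n^k$ signs. At coarse scales they resemble a very thin Cantor set. Once $n^k$ is large compared with $1/\epsilon$, however, there are enough digits to fill the gaps.

We show that this behaviour is general. For $N\ge3$ players with compact intervals as action sets, we prove the following.

- *Interior.* For generic smooth payoffs, every EC that avoids the boundary contains an $N$-dimensional box. So does every infinite EC of a possibly discontinuous game in which each axis-parallel line carries only finitely many singular profiles, in the sense of Definition 2 (Theorem 1). The proof does not use minimality.
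- *Shape.* An EC on which best responses exist and are regular is finite or a finite union of boxes (Theorem 2).
- *Size.* Under the derivative bounds stated in the abstract, with $\epsilon\le1/(4N)$, every EC contains a cube of side $\epsilon^{24m+11}$, where $m=\log_n(1/\epsilon)$ (Theorem 3). Example 1 has an EC in which each player's set has measure at most $14\epsilon^{m/2-1}$ (Proposition 2).
- *Dynamics.* Fix a bound on the delay between a player's revisions. On an open set of games, almost every action in an EC is a limit point of no best response path that starts in the EC and respects this bound (Theorem 4).

### 1.1 Related Literature

The EC descends from the curb sets of Basu and Weibull (1991), whose connection with learning was developed by Hurkens (1995). Walunj et al. (2024) relate ECs to minimal curb sets and to sinks of the best response graph, and compute them in several pricing and location games. The intervals in those examples come from payoff discontinuities, which make a player undercut or overtake a rival by an arbitrarily small amount. The intervals found here arise with smooth payoffs and unique best responses. Biggar and Papadimitriou (2026) characterize the stable cycles of learning dynamics in finite games. We know of no earlier general lower bound on the dimension or measure of an EC.

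Mathematically, the closest work concerns sums of Cantor sets. Newhouse (1979) showed that the sum of two sufficiently thick Cantor sets contains an interval. Cabrelli, Hare and Molter (1997), Astels (2000), and Feng and Wu (2020) showed that many summands can compensate for small positive thickness. Our overlap argument, Lemma 2(ii), is an elementary form of the idea behind these results. Mantica and Peirone (2015), addressing a conjecture of Mantica (2013), proved that attractors of certain affine iterated function systems indexed by a Cantor set are finite unions of intervals. Sets invariant under contractions of several variables appear in Mihail and Miculescu (2008).

Our maps are nonlinear and need not contract, and we assume no thickness. The required structure at every scale is derived from invariance alone.

## 2. Stable blocks: Definitions and preliminaries

Throughout, $N\ge3$ and $n=N-1$ unless stated otherwise. Each action set $A_i$ is a non-degenerate compact interval, $A=\prod_iA_i$, and payoffs are functions $U_i:A\to\mathbb R$. A *block* is a non-empty closed product $E=\prod_iE_i\subset A$. A *box* is a product of $N$ non-degenerate compact intervals.

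**Definition 1** (Walunj et al., 2024). A block $E$ is an *equilibrium cycle* if it has the following properties.

1. **Stability.** For each $i$ and $\mathbf a_{-i}\in E_{-i}$, some action in $E_i$ earns strictly more against $\mathbf a_{-i}$ than each action outside $E_i$.
2. **Unrest.** At each $\mathbf a\in E$, some player $i$ has an action in $E_i$ that earns strictly more against $\mathbf a_{-i}$ than $a_i$ and than each action outside $E_i$.
3. **Minimality.** No smaller block inside $E$ has both properties.

Unrest excludes singletons. To cover discontinuous games, we define the *responses* of player $i$ to $\mathbf a_{-i}$ to be her best responses if any exist. Otherwise they are the limits of convergent sequences along which $U_i(\cdot,\mathbf a_{-i})$ tends to its supremum.

**Lemma 1.**

(i) *A stable block contains all responses to its profiles.*

(ii) *Suppose that best responses exist at all profiles of a block $E$. Then $E$ is an EC if and only if it contains no pure Nash equilibrium and is minimal among blocks that contain their best responses.*

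*Proof.* (i) Let $x\in E_i$ be the action supplied by stability. Every action that earns at least as much as $x$ lies in $E_i$, so best responses do. If there is no best response, a maximizing sequence eventually earns more than $x$, and its limit lies in the closed set $E_i$.

(ii) A sub-block that contains its best responses is stable, since a best response beats every outside action. The converse is (i). For the same reason, a stable sub-block satisfies unrest exactly when it contains no pure Nash equilibrium. Absence of such equilibria passes to sub-blocks, and the claim follows. ∎

Part (ii) is the version for closed sets of Theorem 1 in Walunj et al. (2024). By compactness and Zorn's lemma, a block that contains its best responses has a minimal such sub-block. If best responses exist and the block contains no pure Nash equilibrium, this sub-block is an EC.

**Definition 2.** A profile $\mathbf a_{-i}$ is *regular* for player $i$ if there is a $C^1$ function $f_i$ on a neighbourhood $W\subset\mathbb R^n$ of $\mathbf a_{-i}$, with no vanishing partial derivative, such that $f_i(\mathbf b)$ is the only response to each $\mathbf b\in W\cap A_{-i}$. Otherwise it is *singular*.

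For $C^2$ payoffs, $\mathbf a_{-i}$ is regular whenever the best response $a_i$ is unique and interior and $\partial_j\partial_iU_i(\mathbf a)\ne0$ for all $j$, including $j=i$. This follows from upper hemicontinuity of best responses and the implicit function theorem.

An *$r$-chain* is a non-empty compact subset of $\mathbb R$ whose gaps (bounded complementary intervals) all have length at most $r$. We will use the following observation.

> **(C)** If a compact set $X$ contains $r$-chains of diameter at least $\ell$ for arbitrarily small $r$, then it contains an interval of length $\ell$. If the chains all contain a point $x$, the interval can be chosen to contain $x$.

Indeed, along a subsequence the convex hulls of the chains converge to an interval, each point of which is at distance zero from $X$.

**Lemma 2.** *Let $P_1,\dots,P_k\subset\mathbb R$ be non-empty and compact. Let $F$ be $C^1$ on the product of their convex hulls, with $0<\alpha_j\le|\partial_jF|\le\beta_j$. Then $Y=F(P_1\times\dots\times P_k)$ satisfies*
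$$\operatorname{diam}Y\ge\sum_j\alpha_j\operatorname{diam}P_j.$$
*Moreover, $Y$ is an $r$-chain in each of the following cases:*

(i) *every $P_j$ is an $(r/\beta_j)$-chain;*

(ii) *$k=2$, $P_1$ is an $(r/\beta_1)$-chain, and $P_2$ is an $s$-chain with $\beta_2s\le\alpha_1\operatorname{diam}P_1$.*

*Proof.* After reflections, $F$ increases in each variable. Pass from the lowest corner to the highest, changing one coordinate at a time. This gives the diameter bound. In case (i), the values met on the way form an $r$-chain from $\min Y$ to $\max Y$.

In case (ii), each set $F(P_1,y)$ with $y\in P_2$ is an $r$-chain of diameter at least $\beta_2s$. The left endpoints of these sets form a $\beta_2s$-chain, so their convex hulls cover the convex hull of $Y$. Every gap of $Y$ therefore lies within a gap of one of them. ∎

## 3. Equilibrium cycles with non-empty interior

### 3.1 Compact sets closed under local operations

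We begin with a statement about subsets of the line.

**Proposition 1.** *Let $X\subset\mathbb R$ be compact and infinite. Suppose that each point of $X^2$ has a neighbourhood $W\subset\mathbb R^2$ and a $C^1$ function $F:W\to\mathbb R$, with no vanishing partial derivative, such that $F(W\cap X^2)\subset X$. Then $X$ contains a non-degenerate interval.*

*Proof.* Cover $X^2$ by the interiors of finitely many compact squares, each carrying such a function. Choose $\lambda\in(0,1/2]$ so that all their partial derivatives have absolute value in $[\lambda,1/\lambda]$. Put $\theta=1-\lambda^5/4$ and $\gamma=1+\lambda^5/4$.

By uniform continuity, there is $\delta>0$ with the following property. Whenever compact sets $P,Q\subset X$ have diameter at most $\delta$, one of the functions $F$ is defined on the product of their convex hulls and satisfies $\min|\partial_1F|\ge\theta\max|\partial_1F|$ there. Below, $F$ always denotes such a function.

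**Step 1: For every sufficiently small $r$, two points of $X$ are at a distance in $(\lambda r/2,r]$.**

Call $r$ *missing* if this fails. For missing $r$, being within distance $\lambda r/2$ is an equivalence relation on $X$. Its classes, the *$r$-clusters*, are more than $r$ apart and hence finite in number.

Suppose that arbitrarily small numbers are missing, and fix a missing $R\le\delta$. Since $X$ is infinite, some $R$-cluster contains two points. Choose a missing $r$ smaller than their distance. Let $M\ge2$ be the largest number of $r$-clusters in an $R$-cluster, and let $P$ consist of one point from each $r$-cluster of an $R$-cluster attaining $M$.

Move through $P\times P$ from the corner minimizing $F$ to the corner maximizing it, one coordinate at a time. This produces $2M-1$ points of $X$ that are more than $\lambda r$ apart, so they lie in distinct $r$-clusters. Their diameter is at most $(2/\lambda)\operatorname{diam}P\le R$, so they lie in one $R$-cluster. This contradicts the choice of $M$.

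Now suppose that $X$ contains no non-degenerate interval. Let $\kappa(r)$ be the largest diameter of an $r$-chain in $X$. It is attained, since cutting $X$ at its gaps longer than $r$ leaves finitely many maximal $r$-chains. The function $\kappa$ is positive and non-decreasing, and $\kappa(r)\to0$ as $r\to0$ by (C). Put $\phi(r)=\kappa(r)/r$.

**Step 2: $\phi(r)\to\infty$ as $r\to0$.**

Choose $r_*$ so that $\kappa(r_*)\le\delta$ and Step 1 applies at all scales up to $\max\{r_*,\kappa(r_*)\}$. Then $\phi\ge\lambda/2$ on $(0,r_*]$.

For $r\le r_*$, take an $r$-chain $P\subset X$ of diameter $L=\kappa(r)$, and a pair $Q\subset X$ at a distance in $(\lambda^3L/2,\lambda^2L]$. Let $\beta\in[\lambda,1/\lambda]$ be the maximum of $|\partial_1F|$ on the product of the hulls. By Lemma 2(ii), $F(P\times Q)$ is a $\beta r$-chain of diameter at least
$$\theta\beta L+\lambda^4L/2\ge\gamma\beta L.$$
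Thus every $r\le r_*$ has a successor $r'\in[\lambda r,r/\lambda]$ with $\phi(r')\ge\gamma\phi(r)$.

Starting at $r_0\le r_*$, take successors $r_1,r_2,\dots$ for as long as they remain at most $r_*$. We have $\phi(r_t)\ge\gamma^t\lambda/2$. If some $r_t$ exceeds $r_*$, then $\phi(r_t)\le\operatorname{diam}X/r_*$, so $t$ is at most a constant $t_*\geq 0$ independent of $r_0$. Since $r_t\le\lambda^{-t}r_0$, this cannot happen for $r_0=\lambda^{t_*}r_*$.

For this choice the sequence is infinite and $\phi(r_t)\to\infty$, which forces $r_t\to0$. Given $r<r_0$, let $t$ be the first index with $r_t\le r$. Then $r_t>\lambda r$, so $\phi(r)\ge\lambda\phi(r_t)$. Since $t\to\infty$ as $r\to0$, the claim follows.

**Step 3: The contradiction.**

For small $r$, put $s=\lambda^2\kappa(r)$. Take an $r$-chain $P$ and an $s$-chain $Q$ in $X$, of diameters $\kappa(r)$ and $\kappa(s)$. By Lemma 2(ii), $F(P\times Q)$ is an $(r/\lambda)$-chain of diameter at least $\lambda\kappa(s)$. Hence
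$$\phi(r/\lambda)\ge\lambda^4\phi(s)\phi(r).$$
As $r\to0$ we have $s\to0$, so Step 2 gives $\phi(r/\lambda)\ge\phi(r)$ for all small $r$. Then $\phi$ is bounded along a geometric sequence tending to zero, contrary to Step 2. ∎

A third player supplies the operations that Proposition 1 requires. Two actions of player 1 can be passed to two different opponents and then recombined.

**Lemma 3.** *Let $E$ be a stable block with $E_1$ infinite. Suppose that:*

(a) *for each $x\in E_1$ and $i\in\{2,3\}$, the regular profiles in $E_{-i}$ with $a_1=x$ yield infinitely many distinct responses;*

(b) *for all infinite $Y\subset E_2$ and $Z\subset E_3$, some profile in $E_{-1}$ with $a_2\in Y$ and $a_3\in Z$ is regular.*

*Then $E_1$ contains a non-degenerate interval.*

*Proof.* Fix $(x,x')\in E_1^2$. Let $Y$ be the set of responses of player 2 given by (a) for $x$, and $Z$ the set of responses of player 3 for $x'$. By Lemma 1, $Y\subset E_2$ and $Z\subset E_3$. Apply (b) to obtain a regular profile $(y,z,\mathbf c)$, and write $y=f_2(x,\mathbf b)$ and $z=f_3(x',\mathbf b')$ at regular profiles of $E$. Near $(x,x')$, the function
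$$F(u,u')=f_1\big(f_2(u,\mathbf b),\,f_3(u',\mathbf b'),\,\mathbf c\big)$$
is $C^1$ with non-zero partial derivatives. By Lemma 1, it sends points of $E_1^2$ into $E_1$. Proposition 1 applies. ∎

### 3.2 Generic games and discontinuous games

A *grid* is a finite block $S$ in the interior of $A$, and its *size* is $\sum_i|S_i|$. A *system* on $S$ is a set of distinct equations of the forms
$$\partial_iU_i(\mathbf a)=0,\qquad\partial_j\partial_iU_i(\mathbf a)=0,\qquad U_i(\mathbf a)=U_i(a_i',\mathbf a_{-i}),$$
where $\mathbf a\in S$ and $a_i'\in S_i\setminus\{a_i\}$. At most one equation of the third form is allowed for each pair $(i,\mathbf a_{-i})$. The next lemma is a standard transversality count.

**Lemma 4.** *Let $3\le p\le\infty$. For a residual set of payoffs $U\in C^p(A,\mathbb R^N)$, every system that holds on a grid of size $g$ has at most $g$ equations.*

*Proof.* Label the elements of each $S_i$ in increasing order. Fix the numbers $|S_i|$ and a pattern of $g+1$ equations; there are countably many choices. The corresponding grids form an open set $O\subset\mathbb R^g$. The system reads $\Psi(s,U)=0$, where $\Psi$ takes values in $\mathbb R^{g+1}$ and is jointly continuous, linear in $U$, and $C^1$ in $s\in O$.

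Let $\mathcal P$ be the space of $N$-tuples of polynomials of degree at most $3\prod_i|S_i|$. By Hermite interpolation, such polynomials can take any prescribed values and derivatives up to order two at the grid points. Distinct equations involve disjoint sets of these data. Hence $\Psi(s,\cdot)$ maps $\mathcal P$ onto $\mathbb R^{g+1}$ for every $s$.

For fixed $U$, the set $\{(s,V)\in O\times\mathcal P:\Psi(s,U+V)=0\}$ is therefore a $C^1$ manifold of dimension $\dim\mathcal P-1$, and its projection to $\mathcal P$ has measure zero. So for each compact $K\subset O$, the closed set of games in which the system holds at some $s\in K$ has empty interior. Countably many such $K$ cover $O$. ∎

**Theorem 1.** *Let $N\ge3$.*

(i) *For $3\le p\le\infty$ and a residual set of payoffs in $C^p(A,\mathbb R^N)$, every stable block in the interior of $A$ is a single point or contains a box. In particular, every EC in the interior of $A$ contains a box.*

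(ii) *Consider any game, continuous or not, in which every axis-parallel line in each $A_{-i}$ contains only finitely many singular profiles. Then every stable block is finite or contains a box.*

*Proof.* (i) Take the residual set of Lemma 4, and let $E$ be an interior stable block with more than one point. Best responses to its profiles lie in $E$, so they satisfy the first-order condition $\partial_iU_i=0$.

*Every $E_i$ is infinite.* If all are finite, put $e=\sum_j(|E_j|-1)>0$. The grid $E$ has size $N+e$, but the number of first-order conditions that hold on it is at least
$$\sum_i\prod_{j\ne i}|E_j|\ge N+(N-1)e>N+e.$$
Suppose instead that exactly $t$ of the sets are infinite, where $0<t<N$. Form a grid from $k$ points of each infinite set and all points of each finite set. Its size is $tk+O(1)$, while the players with finite sets supply at least $(N-t)k^t$ first-order conditions. This violates Lemma 4 for large $k$, because $t\ge2$ or $N-t\ge2$.

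*A counting inequality.* Suppose that a grid $S\subset E$ of size $g$ satisfies a system of $q$ equations involving only payoffs other than $U_i$. Let $\Gamma\subset S_{-i}$, and let $v$ be the number of distinct responses to the regular profiles of $\Gamma$. We claim that
$$v\ge|\Gamma|+q-g.\tag{1}$$

For each profile in $\Gamma$, add its best response to $S_i$, or two of them if it is not unique. Let $w$ count the actions chosen at singular profiles, with multiplicity. The new grid has size at most $g+v+w$.

A regular profile supplies one equation. A singular profile with a unique best response supplies two: the first-order condition and a vanishing second derivative. A profile with two chosen best responses supplies three: two first-order conditions and an equality of payoffs. We thus have a system of $q+|\Gamma|+w$ equations, and Lemma 4 gives (1).

*The conditions of Lemma 3.* For (b), take $k$ points of $Y$, $k$ points of $Z$, and one action of $E$ for each other player. With $i=1$, $\Gamma=S_{-1}$ and $q=0$, inequality (1) gives $v\ge k^2-2k-N+2$, which is positive for large $k$.

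For (a), it suffices by symmetry to treat $i=2$. Choose $S_1\subset E_1$ containing $x$ and $S_2\subset E_2$, each with $k$ points. Fix one action of $E$ for each player $j\ge4$. Let $S_3$ consist of one best response of player 3 to each of the resulting $k^2$ profiles. This grid has size $2k+|S_3|+N-3$ and satisfies $q=k^2$ first-order conditions of player 3. Let $\Gamma$ consist of the $|S_3|$ profiles of $S_{-2}$ with $a_1=x$. Then (1) gives $v\ge k^2-2k-N+3$, which is unbounded in $k$.

Lemma 3 now gives an interval in $E_1$ and, after relabelling players, in every $E_i$.

(ii) Let $E$ be an infinite stable block. The singular profiles cut each axis-parallel line into finitely many intervals, and the response is strictly monotone on each. Consequently:

> **(∗)** On each axis-parallel line, only finitely many points of $E_{-i}$ are singular, and the response is finite-to-one on the remaining points of $E_{-i}$.

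Some $E_j$ is infinite. Varying $a_j$ alone and using (∗) shows that all the other sets $E_i$ are infinite too. Condition (a) follows by varying the action of the player in $\{2,3\}\setminus\{i\}$. Condition (b) follows by fixing $a_2\in Y$ and varying $a_3\in Z$. Apply Lemma 3 to each player. ∎

The proof uses neither unrest nor minimality, and it uses stability only through Lemma 1(i). The conclusion therefore holds for any solution concept whose solutions are closed product sets containing their responses.

## 4. Shape and size of equilibrium cycles

We now use minimality. Call $x\in E_i$ *$(q,r)$-linked* if it lies on an $r$-chain in $E_i$ of diameter at least $qr$. Intersecting the chain with $[x-(q+1)r,\,x+(q+1)r]$ preserves this property, so the chain can always be taken within that interval.

**Lemma 5.** *Let $E$ be a stable block, let $B\subset E$ be a block, and let $\lambda\in(0,1/2]$ and $\delta>0$. Suppose that for every $i$ and $\mathbf a_{-i}\in B_{-i}$, the response on $\{\mathbf b\in A_{-i}:\|\mathbf b-\mathbf a_{-i}\|_\infty\le\delta\}$ is a $C^1$ function $f_i$ satisfying there*
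$$\lambda\le|\partial_jf_i|\le1/\lambda,\qquad\min|\partial_jf_i|\ge\tfrac34\max|\partial_jf_i|\qquad(j\ne i).\tag{2}$$

(i) *Let $\mathbf a_{-i}\in B_{-i}$ and $(q+1)r\le\lambda\delta$. If each coordinate of $\mathbf a_{-i}$ is $(q,\rho)$-linked for all $\rho\le r/\lambda$, then $f_i(\mathbf a_{-i})$ is $(3nq/4,r)$-linked.*

(ii) *Suppose that for every $i$, $B_i\subset f_i(B_{-i})$ and all points of $B_i$ are $(c,r)$-linked for all $r\le\delta$. Let $k\ge0$ be an integer with $c(3n/4)^k\ge\lambda^{-5}$. Then every point of $B_i$ lies in an interval of length $\lambda^{k+6}\delta$ contained in $E_i$.*

*Proof.* (i) Let $\beta_j=\max|\partial_jf_i|$. Through each $a_j$, take an $(r/\beta_j)$-chain of diameter at least $qr/\beta_j$, lying within distance $(q+1)r/\beta_j\le\delta$ of $a_j$. Apply Lemma 2(i).

(ii) Put $K=\lambda^{-5}$, and note that $(K+1)\lambda^6\le1$. By (i) and induction on $t$, all points of the sets $B_i$ are $(\min\{K,c(3n/4)^t\},r)$-linked for $r\le\lambda^{t+6}\delta$. In particular, they are $(K,r)$-linked for all $r\le\ell_0:=\lambda^{k+6}\delta$.

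We next show, by a second induction on $t$, that for every $\ell\le\ell_0$ each of these points lies on a $\lambda^t\ell$-chain of diameter at least $\ell$. The case $t=0$ has just been proved.

For the inductive step, write $x\in B_i$ as $f_i(\mathbf a_{-i})$ with $\mathbf a_{-i}\in B_{-i}$, and choose two opponents $j$ and $l$. The inductive hypothesis, applied with $\lambda^2\ell$, gives a $\lambda^{t+2}\ell$-chain $P_1$ through $a_j$ of diameter at least $\lambda^2\ell$. The first paragraph gives a $\lambda^4\ell$-chain $P_2$ through $a_l$ of diameter at least $K\lambda^4\ell=\ell/\lambda$. Both can be taken within distance $\delta$ of these points.

Hold the remaining coordinates fixed. By Lemma 2(ii), the image of $P_1\times P_2$ is a $\lambda^{t+1}\ell$-chain in $E_i$ through $x$, of diameter at least $\ell$. This completes the induction. Now take $\ell=\ell_0$ and apply (C). ∎

### 4.1 Finite unions of boxes

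**Theorem 2.** *Let $N\ge3$, and let $E$ be an EC such that every profile in every $E_{-i}$ is regular and has a best response. Then $E$ is finite or a finite union of boxes. It cannot be finite if each player's best response is strictly increasing or strictly decreasing in each opponent's action throughout $E_{-i}$.*

*Proof.* Suppose that $E$ is infinite. Best responses are locally injective along lines and $E$ is compact, so (∗) holds. By the proof of Theorem 1(ii), each $E_i$ contains a non-degenerate interval.

By Lemma 1(ii), a sub-block that is invariant under the best response maps $f_i$ equals $E$. The block $\prod_if_i(E_{-i})$ is invariant, so $E_i=f_i(E_{-i})$. The product of the sets of non-isolated points is also invariant, by local injectivity. Hence no $E_i$ has an isolated point.

By compactness, (2) holds with $B=E$ for some $\lambda$ and $\delta$. Each $E_i$ has finitely many maximal $(\lambda\delta/2)$-chains, all of positive diameter. Choose $c\in(0,1]$ so that these diameters are at least $c\delta$ and each $E_i$ contains an interval of length $c\delta$. Define
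$$G_i=\{x\in E_i:\ x\text{ is }(c,r)\text{-linked for all }r\le\delta\}.$$
This set contains the interval just mentioned. It is closed, since for each $r$ the linked points form a finite union of maximal $r$-chains.

Let $x\in f_i(G_{-i})$. For $r\le\lambda\delta/2$, Lemma 5(i) shows that $x$ is $(c,r)$-linked. For $\lambda\delta/2\le r\le\delta$, every point of $E_i$ is $(c,r)$-linked by the choice of $c$. Thus $G=\prod_iG_i$ is invariant, and $G=E$.

By Lemma 5(ii), the connected components of $E_i$ have lengths bounded away from zero, so there are finitely many.

Finally, suppose that $E$ is finite and best responses are strictly monotone. Moving from the corner minimizing $f_i$ to the corner maximizing it gives $|E_i|-1\ge\sum_{j\ne i}(|E_j|-1)$. Summing over $i$ and using $N\ge3$ shows that $E$ is a singleton, which unrest forbids. ∎

**Corollary 1.** *Let $N\ge3$. Suppose that payoffs are $C^2$, best responses are interior, and $\partial_i^2U_i<0$ and $\partial_j\partial_iU_i\ne0$ everywhere for all $i\ne j$. Then every EC is a finite union of boxes.*

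### 4.2 A lower bound and a matching example

**Definition 3.** A game is *$\epsilon$-regular* if each player has a unique best response $f_i$ to every profile, $f_i\in C^2(A_{-i})$, and everywhere
$$\epsilon\le|\partial_jf_i|\le1/\epsilon,\qquad|\partial_j\partial_lf_i|\le1/\epsilon\qquad(j,l\ne i).$$

**Theorem 3.** *Let $N\ge3$, $0<\epsilon\le1/(4N)$ and $m=\log_n(1/\epsilon)$. Every EC of an $\epsilon$-regular game is a finite union of boxes and contains a cube of side $\epsilon^{24m+11}$.*

*Proof.* The partial derivatives have constant signs, so Theorem 2 gives the first assertion. As in its proof, $E_i=f_i(E_{-i})$. Let $H_i$ be the convex hull of $E_i$, let $D_i>0$ be its length, and let $D=\max_iD_i$. By Lemma 2, $D_i\ge\epsilon D_j$ for all $i,j$.

**Step 1: Each $E_i$ has a point at distance at least $\epsilon^6$ from both endpoints of $H_i$.**

By monotonicity, $f_i(H_{-i})\subset H_i$. Brouwer's theorem gives a pure Nash equilibrium in $H=\prod_iH_i$, so $E\ne H$. Let $\gamma>0$ be the largest ratio of the length of a gap of some $E_i$ to $D_i$, and fix a player $i$ attaining it.

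Let $\alpha_j$ and $\beta_j$ be the minimum and maximum of $|\partial_jf_i|$ on $H_{-i}$. Choose $j\ne i$ maximizing $\beta_jD_j$. Each $E_l$ is a $\gamma D_l$-chain, so Lemma 2(i) shows that $E_i$ is a $\gamma\beta_jD_j$-chain. Hence $D_i\le\beta_jD_j$. For a third player $l$, the diameter bound of Lemma 2 gives
$$D_i\ge\alpha_jD_j+\epsilon D_l\ge(\alpha_j+\epsilon^2)D_j.$$
Therefore $\epsilon^2\le\beta_j-\alpha_j\le nD/\epsilon$. It follows that $D\ge\epsilon^4$, and that every $H_l$ has length at least $\epsilon^5$.

Now, for any player, take the corner that minimizes her best response and switch exactly one coordinate to its other endpoint. The best response to the new corner is at least $\epsilon^6$ from both extremes.

**Step 2: Each endpoint is $(\epsilon^7,r)$-linked for all $r\le\epsilon^4$.**

Regard the $2N$ endpoints as labelled by their players. An endpoint $v$ of $H_i$ is the best response to a unique corner of $H_{-i}$; call the coordinates of that corner the *inputs* of $v$. Let $X_v=\{|x-v|:x\in E_i\}$. If $w$ is an input of $v$, then varying that input alone shows that
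$$d\in X_w\quad\Longrightarrow\quad X_v\cap[\epsilon d,\,d/\epsilon]\ne\emptyset.\tag{3}$$

Fix $v$, and let $V_t$ be the set of endpoints reached from $v$ by passing to an input at most $t$ times. The set $V_1$ contains exactly one endpoint of each player. Either $V_2=V_1$, or $V_2$ contains both endpoints of some player. In the latter case $V_3$ contains all endpoints, because a player's two endpoints come from opposite corners. In either case, $V=V_3$ is closed under taking inputs.

Suppose that $X_v$ misses $[\epsilon^7r,r]$ for some $r\le\epsilon^4$, and put $\rho=\epsilon^3r$. At most three applications of (3) show that $X_w$ misses $[\epsilon\rho,\rho]$ for every $w\in V$.

Let $E_i'$ consist of the points of $E_i$ at distance at least $\rho$ from each endpoint of $H_i$ that belongs to $V$. These sets are closed, and they are non-empty by Step 1. Let $\mathbf a_{-i}\in E'_{-i}$, and let $w\in V$ be an endpoint of $H_i$. The inputs of $w$ belong to $V$, so monotonicity gives $|f_i(\mathbf a_{-i})-w|\ge\epsilon\rho$. This distance lies in $X_w$, so it exceeds $\rho$.

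Thus $E'$ is an invariant sub-block that omits $v$, contradicting minimality. So $X_v$ meets $[\epsilon^7r,r]$, and $v$ lies on a two-point $r$-chain of the required diameter.

**Step 3: Conclusion.**

Apply Lemma 5(ii), taking $B_i$ to be the two endpoints of $H_i$, and
$$\lambda=\epsilon,\qquad\delta=\epsilon^4,\qquad c=\epsilon^7,\qquad k=\lceil24m\rceil.$$
On a cube of side $2\delta$, each partial derivative varies by at most $2n\epsilon^3\le\epsilon/4$, so (2) holds. Since $3n/4\ge\sqrt n$, we have $c(3n/4)^k\ge\epsilon^7n^{12m}=\epsilon^{-5}$. Each $E_i$ therefore contains an interval of length $\epsilon^{k+10}\ge\epsilon^{24m+11}$. ∎

The game in Example 1 is $\epsilon$-regular as soon as $1/\epsilon\ge1+\|h'\|_\infty+\|h''\|_\infty$. It shows that the exponent in Theorem 3 has the right order in both $\epsilon$ and $N$.

**Proposition 2.** *The game in Example 1 has an EC in which every $E_i$ has Lebesgue measure at most $14\,\epsilon^{m/2-1}$, where $m=\log_n(1/\epsilon)$.*

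*Proof.* Consider the compact set
$$X=\Big\{\sum_{k\ge0}d_k\epsilon^k:\ d_k\in\{-n^k,-n^k+2,\dots,n^k\}\Big\}.$$
Here $d_0=\pm1$, and the remaining terms sum to at most $n\epsilon/(1-n\epsilon)\le1/3$ in absolute value. So $h(x)=d_0$ on $X$. A sum of $n$ admissible digits in position $k$ is an admissible digit in position $k+1$. Hence $f_i(X^n)\subset X$.

At a pure Nash equilibrium in $X^N$, the actions $a_1,\dots,a_N$ would all have the same sign, while $a_1$ and $a_N$ would have opposite signs. There is thus no such equilibrium, and $X^N$ contains an EC.

Let $t=\lfloor m\rfloor\ge1$. The first $t$ digits can be chosen in
$$\prod_{k<t}(n^k+1)\le n^{t(t-1)/2}\prod_{k\ge0}(1+2^{-k})\le5\,n^{t(t-1)/2}$$
ways. The sum of the remaining terms lies in an interval of length at most $\frac83(n\epsilon)^t$. Since $n^t\le1/\epsilon$, the measure of $X$ is at most
$$14\,n^{t(t+1)/2}\epsilon^t\le14\,\epsilon^{(t-1)/2}\le14\,\epsilon^{m/2-1}.\qquad∎$$

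Let $\mu_N(\epsilon)$ be the infimum of the measure of $E_i$ over all ECs of $\epsilon$-regular $N$-player games. Theorem 3 and Proposition 2 give, for fixed $N\ge3$ and $\epsilon\to0$,
$$\Big(\frac12-o(1)\Big)\frac{\ln^2(1/\epsilon)}{\ln(N-1)}\ \le\ \ln\frac1{\mu_N(\epsilon)}\ \le\ \big(24+o(1)\big)\frac{\ln^2(1/\epsilon)}{\ln(N-1)}.$$

## 5. Connection with best response dynamics

In each period of a *best response path*, some set of players switch to best responses against the current profile, and the others keep their actions. The path is *$T$-fair* if every player revises at least once in any $T$ consecutive periods. Simultaneous revision is $1$-fair, and revision in a fixed cyclic order is $N$-fair. Let
$$\Omega=\{\mathbf a:\ 1/2\le|a_i|\le3/2\text{ for all }i\}.$$

**Theorem 4.** *Every game whose payoffs are sufficiently $C^2$-close to those of Example 1 has an EC in $\Omega$ that is a finite union of boxes. For each $T$, the set $\Lambda_T$ of all limit points of all $T$-fair best response paths starting in $\Omega$ has Hausdorff dimension at most*
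$$\frac{NT\ln2}{\ln\big(1/(2n\epsilon)\big)}.$$

*Proof.* Nearby games satisfy the hypotheses of Corollary 1. By the implicit function theorem, their best responses are $C^1$-close to those of Example 1. On $\Omega$, the latter have absolute value in $[5/8,11/8]$ and partial derivatives $\pm\epsilon$. In a nearby game, therefore:

- $\Omega$ contains its best responses;
- on $\Omega$, the best response of player $i$ has the sign of $\sigma_ia_{i-1}$;
- on each component of $\Omega$, best responses are $2n\epsilon$-Lipschitz in the maximum norm, and $2n\epsilon<1/2$.

The sign rule excludes pure Nash equilibria from $\Omega$. So $\Omega$ contains an EC, which is a finite union of boxes by Corollary 1.

Consider two $T$-fair paths in $\Omega$ with the same initial signs and the same revision schedule. Their signs always agree. Their distance is initially at most $1$, never increases, and shrinks by a factor $2n\epsilon$ over any $T$ periods. Counting initial signs and schedules, the profiles reachable in exactly $kT$ periods are covered by $2^{N+NTk}$ closed sets of diameter at most $(2n\epsilon)^k$.

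The same sets cover every profile reached later, since the path can be restarted $kT$ periods earlier. They therefore cover $\Lambda_T$. Letting $k\to\infty$ gives the bound. ∎

For fixed $N$ and $T$, the bound tends to zero with $\epsilon$, while the EC has dimension $N$. Once the bound is below $1$, every coordinate projection of $\Lambda_T$ has measure zero. The excess is thus present in each player's own set: almost every action in $E_i$ is a limit point of no $T$-fair path from $\Omega$.

## 6. Concluding remarks

The main hypotheses cannot simply be dropped.

- *Three players are needed.* With $N=2$, the formulas of Example 1 give the four-point interior EC $\{\pm1/(1-\epsilon)\}^2$. It persists under small $C^2$ perturbations by the implicit function theorem, because the product of the slopes around the cycle is $\epsilon^4\ne1$.
- *Theorem 1(i) needs interiority.* On $[-1,1]^N$, the payoffs $U_i=\sigma_ia_ia_{i-1}$ have the finite EC $\{\pm1\}^N$, as do all payoffs sufficiently $C^1$-close to them.
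- *Without regularity, an EC can be a Cantor set.* On $[-1,1]^4$, let $U_2=-U_1=a_1a_2$, and give players 3 and 4 the best responses $(a_4+2a_1)/3$ and $a_3$. Then $\{\pm1\}^2\times C^2$ is an EC, where $C$ is the middle-thirds Cantor set of $[-1,1]$.

We have not determined the best constant between $1/2$ and $24$ in Section 4.2. We have also not treated multi-dimensional actions or revision schedules with unbounded delays.

Theorems 1 and 4 limit how closely an EC can describe oscillating play. Changing the unrest or minimality conditions would not remove the limit, since Theorem 1 applies to every stable block. In the games of Theorem 4 with small $\epsilon$, a closed solution that contains its best responses and consists only of long-run outcomes of $T$-fair play cannot be a Cartesian product.
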